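\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{open}[thm]{Open problem}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathcal L}
\newcommand{\cl}[1]{\textup{#1}}
\newcommand{\RULER}{\mathtt{RULER}}

\title{A Crane Beach theorem for future-masked unique hard attention transformers, and the exact number of pause tokens that breaks it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A letter is neutral for a language if inserting or deleting it never affects membership. We show that a language with a neutral letter is recognized by a future-masked unique hard attention transformer of constant depth if and only if it is star-free, even when positional encodings, scores and activations are arbitrary functions. We then determine when this survives appending $f(n)$ pause tokens to inputs of length $n$: it fails exactly when $n\le G(f(n))$ holds for all $n$ and some function $G$ that is provably total in Peano arithmetic. In that case bilinear scores, with arbitrary encodings and activations, suffice to recognize undecidable languages with a neutral letter. As a consequence, we obtain a true statement about masked transformers and parity that Peano arithmetic cannot prove.
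\end{abstract}

\tableofcontents

\section{Introduction}

Ryvkin \cite{Ryv} compares unique hard attention transformers along three axes: whether they are masked, whether their positional encoding has finite image, and whether their scores are bilinear. With a mask and a finite image, they recognize exactly the languages of first-order logic with unary numerical predicates. Once the image is infinite they can do more, and the survey places them between this logic and the circuit class $AC^0$. We want to understand what the additional power consists of.

The standard witness for it is the language of palindromes. There, the positional encoding tells each letter where its partner is. This stops working if blanks may be inserted anywhere in the word. It is therefore natural to ask whether positional encodings can help with a task that depends only on the sequence of letters, and not on their spacing. Such tasks are the languages with a \emph{neutral letter}.

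For $AC^0$, the guess that the answer is no was known as the Crane Beach conjecture, and it is false. We prove that for future-masked transformers it is true. On languages with a neutral letter, the strongest masked model of \cite{Ryv}, with arbitrary encodings, scores and activations and no bound on width or precision, is no better than a masked transformer without positional encoding. The mask is essential here, since unmasked transformers recognize non-regular languages with a neutral letter.

A masked transformer is handicapped by the fact that few positions see the whole input. The usual remedy is to append \emph{pause tokens}, which carry no information and only provide room for computation. We determine how many are needed to escape from the star-free languages. An inverse Ackermann number of them is enough, but an unbounded number need not be. The dividing line is given by the inverses of the functions that Peano arithmetic ($\cl{PA}$) proves total.

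The two directions use different methods. For the collapse, a Ramsey argument spreads out the letters so that every position of the transformer, including the blank ones, only learns first-order information about them. For the converse, we label the scales of the input by a descending sequence of ordinals below $\varepsilon_0$. A transformer can then count the occupied scales, by a recursion that removes one level of exponentiation from the labels at each step.

\subsection{Literature overview}

The following works are closest to ours.
\begin{itemize}
\item \cite{Hahn,HAF,BKLP} give the general bounds for unique hard attention: fixability, containment in $AC^0$, and the simulation of $FO_<(Mon)$. The two upper bounds also hold without a mask, so by Corollary~\ref{cor:mask} they cannot yield our collapse.
\item \cite{YCA} shows that masked transformers recognize the star-free languages when they have no positional encoding, and $FO_<(Mon)$ when it has finite image.
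\item \cite{BILST} refutes the Crane Beach conjecture for $AC^0$ and proves it in several cases, including unary predicates. With \cite{YCA}, this settles our question for encodings of finite image. Writing the input on a Ramsey-homogeneous set of positions is a standard idea in this area. \cite{CP} proves the conjecture for predicates of finite degree. Our score functions are not subject to such a restriction.
\item \cite{NCB} shows that masked finite-precision softmax transformers without positional encodings recognize only star-free languages. We use its observation that rounded summation is aperiodic.
\item \cite{LK,SMCS} study how padding tokens increase expressiveness, in terms of circuit classes. Our threshold concerns far smaller amounts of padding.
\item Our Ramsey lemma is of the type studied in \cite{PH,KM}, iterated as in \cite{Par}. Comparing ordinals by the first difference of their normal forms goes back to \cite{KS}. Thresholds for the provability of Ramsey statements appear in \cite{Wei}.
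\end{itemize}

\subsection{New results}

\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. It gives the collapse for future-masked transformers with unrestricted positional encodings, and decides for every function $f$ whether the collapse survives $f(n)$ pause tokens. The constructions use arbitrary activation functions and unbounded precision, as the models of \cite{Ryv} do.
\item Theorem~\ref{thm:soft} extends the collapse to layers that multiply in a finite aperiodic monoid. This covers softmax attention summed from left to right in fixed precision, with any positional scheme.
\item Corollary~\ref{cor:PA} is a finite statement about transformers that is true but not provable in $\cl{PA}$.
\end{itemize}
Along the way we answer the three questions on masking in \cite[Open problem 4.13]{Ryv}; see Corollary~\ref{cor:mask}.

\section{Masked transformers with pause tokens}

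In this section we fix the model and state the main theorem. The background from logic is collected in Appendix~\ref{app}. Logarithms are to base $2$.

\subsection{Programs}

We describe transformers by the URASP programs of \cite{Ryv}.

\begin{definition}
On an input of length $N$, a \emph{program} with $D$ lines computes lists $L_0,\dots,L_D$ of length $N$, with entries in arbitrary sets. The entry $L_0(i)$ is an arbitrary function of $i$, $N$ and the $i$-th letter. We call $(L_0(i),\dots,L_l(i))$ the \emph{column} of position $i$ after line $l$. The next line has the form
\[
L_{l+1}(i)=\blacktriangleright_j[\,j<i,\ s(i,j)\,]\ v(i,j):\delta(i).
\]
The real score $s$ and the value $v$ are arbitrary functions of the columns of $i$ and $j$. The line returns $v(i,j)$ for the rightmost $j<i$ of maximal score. For $i=0$ it returns $\delta(i)$, a function of the column of $i$. Acceptance is a function of the final column of the last position.

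Such a program is called \emph{masked}. In an \emph{unmasked} program the condition $j<i$ is dropped.
\end{definition}

Pointwise operations are special lines, and several heads can be simulated by several lines. We may assume that the column of $i$ contains $i$ and $N$.

Masked and unmasked programs define the classes $\cl{MGUHAT}$ and $\cl{GUHAT}$. Requiring bilinear scores gives $\cl{MUHAT}$ and $\cl{UHAT}$. By \cite[Theorem 4.3]{Ryv}, it is equivalent to require \emph{separable} scores, that is, sums of boundedly many products of a function of the column of $i$ with a function of the column of $j$. The subclass of $\cl{MUHAT}$ in which $L_0$ takes finitely many values overall is $\cl{F-MUHAT}$.

It will be convenient to count from the end of the input. The \emph{distance} of position $i$ is $t=N-1-i$. Thus a position sees the positions of larger distance, and the answer is given at distance $0$.

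\subsection{Neutral letters and pause tokens}

\begin{definition}
A letter $e\in\Sigma$ is \emph{neutral} for $\LL\subseteq\Sigma^*$ if $uv\in\LL\iff uev\in\LL$ for all $u,v$. The \emph{content} of a word is obtained by erasing all occurrences of $e$.
\end{definition}

\begin{definition}
Let $f:\N\to\N$, and let $\square$ be a new letter, the \emph{pause token}. A language $\LL$ is in $\cl{MGUHAT}[f]$ if some masked program accepts $w\square^{f(|w|)}$ exactly when $w\in\LL$, for all nonempty $w$. The class $\cl{MUHAT}[f]$ is defined in the same way with separable scores.

We call $f$ \emph{sufficient} if there is a function $G$, provably total in $\cl{PA}$, with $n\le G(f(n))$ for all $n$.
\end{definition}

\begin{example}
The iterated logarithm and the inverse Ackermann function are sufficient. Bounded functions are not. Neither is the inverse of an increasing function that eventually exceeds every provably total function, although this inverse tends to infinity.
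\end{example}

\begin{example}\label{ex:ruler}
Define words over $\{0,1,\#\}$ by
\[
Z_1=1\#,\qquad Z_{h+1}=Z_h\ \mathrm{bin}(h+1)\#\ Z_h .
\]
They list the ruler sequence $1,2,1,3,1,2,1,\dots$ in binary. For a set $A$ of positive integers, let $\RULER_A$ consist of the words over $\{0,1,\#,e\}$ whose content is $Z_h$ for some $h\in A$. The letter $e$ is neutral. If $A$ is infinite, this language is not regular, because the lengths of the $Z_h$ grow exponentially. If $A$ is undecidable, so is the language.
\end{example}

\begin{thm}\label{thm:main}
Let $f:\N\to\N$.
\begin{enumerate}
\item If $f$ is not sufficient, then a language with a neutral letter is in $\cl{MGUHAT}[f]$ if and only if it is star-free. In particular, this holds for $\cl{MGUHAT}$.
\item If $f$ is sufficient, then $\RULER_A\in\cl{MUHAT}[f]$ for every $A$.
\end{enumerate}
\end{thm}

We prove the first part in Section~\ref{sec:collapse} and the second in Section~\ref{sec:construct}.

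\section{The collapse to star-free languages}\label{sec:collapse}

We will restrict the positions at which non-neutral letters may occur, once for each line of the program. On the remaining inputs, every column will be determined by boundedly many first-order definable positions.

\subsection{Rich sets}

\begin{definition}
Fix positive integers $r,c,k$. An \emph{$(r,c)$-colouring} of a set $X$ of positive integers assigns to each nonempty $Y\subseteq X$ with $|Y|\le r$ a natural number below $c^{\min Y}$. A subset $X'\subseteq X$ is \emph{homogeneous} if the colour of $Y\subseteq X'$ depends only on $\min Y$ and $|Y|$.

A finite set is \emph{$0$-rich} if it has at least $k$ elements. It is \emph{$(l+1)$-rich} if each of its $(r,c)$-colourings has an $l$-rich homogeneous subset.
\end{definition}

Finite supersets of $l$-rich sets are $l$-rich. The following is a variant of a standard fact \cite{Par,KM}.

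\begin{lem}\label{lem:rich}
For all $r,c,k,l$ there is a provably total $G$ such that $\{p+1,\dots,N-1\}$ is $l$-rich whenever $N\ge G(p)$.
\end{lem}

\begin{proof}
We first show that every colouring of an infinite set has an infinite homogeneous subset. Treat the sizes $s+1\le r$ one after the other. Mark a tuple $x<y_1<\dots<y_s<z_1<\dots<z_s$ if $\{x,y_1,\dots,y_s\}$ and $\{x,z_1,\dots,z_s\}$ have the same colour. By Ramsey's theorem, on some infinite subset all tuples are marked or none is. The second case is impossible, since only finitely many colours are available for a given $x$. In the first case, any two $s$-sets above $x$ can be compared with a third one lying above both. This gives homogeneity for size $s+1$.

Next, every infinite set $X$ has a finite $l$-rich subset. This is clear for $l=0$. Suppose it holds for $l$, and that no initial segment of $X$ is $(l+1)$-rich. Consider the colourings of initial segments that have no $l$-rich homogeneous subset. Under restriction they form an infinite, finitely branching tree. K\H{o}nig's lemma yields a colouring of $X$ without an $l$-rich homogeneous subset. But this colouring has an infinite homogeneous subset, which contains an $l$-rich set by induction. This is a contradiction.

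Let $G(p)$ be the least $N$ for which $\{p+1,\dots,N-1\}$ is $l$-rich. It can be computed by exhaustive search. For fixed $r$ and $l$, the proof that it exists uses finitely many applications of K\H{o}nig's lemma and of Ramsey's theorem with fixed exponents. By Theorem~\ref{thm:aca}, $G$ is provably total.
\end{proof}

\subsection{What a position can know}

Fix an alphabet $\Sigma\ni e$, and put $\Gamma=\Sigma\setminus\{e\}$. Fix also a masked program, a total length $N$ and a number $p$ of pause tokens. For $X\subseteq\{p+1,\dots,N-1\}$, an \emph{$X$-input} is a word $w\in\Sigma^{N-p}\square^p$ in which letters of $\Gamma$ occur only at distances in $X$.

We write $w(t)$ for the letter at distance $t$. We write $w_{>t}$ for the word formed by the letters of $\Gamma$ at distances greater than $t$. We view it as a first-order structure with order and letter predicates, whose elements are these distances. ``Least'' refers to the distance.

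\begin{definition}
The \emph{$q$-sketch} $S_q(w,t)$ is the partial map that assigns to each $q$-type realized in $w_{>t}$ the least element of that type. The \emph{$q$-record} is
\[
R_q(w,t)=(t,\ w(t),\ S_q(w,t)).
\]
The set $X$ is \emph{$(l,q)$-tame} if, for $X$-inputs $w$ and all $t$, the column at distance $t$ after line $l$ is a function of $R_q(w,t)$.
\end{definition}

Every set is $(0,0)$-tame. We will use the following property of sketches.
\begin{quote}
$(*)$ For each formula $\varphi(x)$ of quantifier rank at most $q$, the $q$-sketch determines whether some element of $w_{>t}$ satisfies $\varphi$, and if so, the least such element and its letter.
\end{quote}
Indeed, one takes the minimum over the types that contain $\varphi$. In particular, the $q$-sketch determines the least element of $w_{>t}$, the sketches of smaller rank, and the truth of all sentences of rank at most $q$.

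\begin{lem}\label{lem:line}
For every $q$ there are $q',r,c$, depending only on $q$ and $\Sigma$, with the following property. Every $(l,q)$-tame set $X$ has an $(r,c)$-colouring whose homogeneous subsets are $(l+1,q')$-tame.
\end{lem}

\begin{proof}
Let $w$ be an $X$-input and $t$ a distance. If $w_{>t}$ is empty, the record determines all letters at distances $\ge t$, and hence the new column. So assume that $w_{>t}$ has elements $a_1<\dots<a_h$ with $h\ge1$. Put $a_{h+1}=N$, and divide the distances visible from $t$ into the cells
\[
C_0=(t,a_1),\qquad C_i=[a_i,a_{i+1})\quad(1\le i\le h).
\]
Let $R_0=R_q(w,t)$, and $R_i=R_q(w,a_i)$ for $i\ge 1$.

\emph{Step 1: each cell is determined by one record.} The record $R_i$ determines $C_i$, because $a_{i+1}$ is the least value of its sketch, or $N$ if the sketch is empty. Every $t'\in C_i$ has the same sketch as $R_i$. The letter at $t'$ is determined as well: it is part of $R_i$ if $t'=a_i$, and otherwise it is $\square$ or $e$ according to whether $t'<p$. By tameness, $R_i$ therefore determines all columns in $C_i$ after line $l$. Moreover $R_0$ determines the column at $t$.

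For distinct $i,j\ge1$, the triple $(R_0,R_i,R_j)$ thus determines whether, in line $l+1$, position $t$ prefers the best position of $C_i$ to the best position of $C_j$. Call this bit $B(R_0,R_i,R_j)$. Set $B=0$ on triples that do not arise in this way.

\emph{Step 2: the colouring.} Let $Y$ be the set of distances other than $t$ that occur in a triple. Then $Y\subseteq\{a_1,\dots,a_h\}$ and $\min Y=a_1$. Also $|Y|\le r:=3T+2$, where $T$ is the number of $q$-types. The \emph{shape} of the triple is obtained by deleting $t$ and replacing each member of $Y$ by its rank in $Y$. The number $\kappa$ of shapes depends only on $q$ and $\Sigma$. A triple can be recovered from $t$, its shape and $Y$.

Colour each nonempty $Y\subseteq X$ with $|Y|\le r$ by the list of the values of $B$, over all $t<\min Y$ and all shapes with $|Y|$ ranks. With $c=2^\kappa$, this is an $(r,c)$-colouring. Let $X'$ be homogeneous. For $X'$-inputs, $B(R_0,R_i,R_j)$ then depends only on $t$, on $a_1$ and on the shape of the triple.

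\emph{Step 3: the best cell is definable.} Fix $t$, $w(t)$ and $a_1$. Consider the statement ``$z$ is the least element of $q$-type $\tau$ in the substructure of elements greater than $x$''. It is first-order in $x$ and $z$, by relativizing quantifiers. So for each shape, the statement that $(R_0,R_i,R_j)$ has this shape is a first-order property of $(a_i,a_j)$ in $w_{>t}$. Its rank is bounded in terms of $q$ and $\Sigma$.

By Step 2, on $X'$-inputs the condition $B(R_0,R_i,R_j)=1$ is a disjunction of such properties. Quantifying over $a_j\ne a_i$, we get a formula that holds exactly for the $a_i$ whose cell is the best among $C_1,\dots,C_h$. Each value of the sketch in this $R_i$ is then definable too. All these formulas depend only on $t$, $w(t)$ and $a_1$. Their ranks are bounded by some $q'\ge q$ that depends only on $q$ and $\Sigma$.

Now $R_{q'}(w,t)$ determines $t$, $w(t)$ and $a_1$, and hence the formulas. By $(*)$, it determines both $R_0$ and the record $R_i$ of the best cell. The position attended to is the best one in $C_0\cup C_i$. By Step 1 it is determined, together with its column. So the new column at $t$ is a function of $R_{q'}(w,t)$.
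\end{proof}

\begin{remark}
The formulas in Step 3 may vary arbitrarily with $t$. This does no harm, because the sketch contains the answers to all of them. The mask is used in Step 2: only the distances $t<\min Y$ can see all of $Y$, so the number of colours does not depend on $N$.
\end{remark}

\subsection{Proof of the collapse}

\begin{thm}\label{thm:fool}
For all $\Sigma$ and $D$ there is a $q$ such that for every $k$ there is a provably total $G$ with the following property. Let $p\ge0$ and $n\ge G(p)$, and take any masked program with $D$ lines. If $u,v\in\Gamma^+$ are $q$-equivalent and have length at most $k$, then there are $\tilde u,\tilde v\in\Sigma^n$ with contents $u,v$ such that the program gives the same answer on $\tilde u\square^p$ and $\tilde v\square^p$.
\end{thm}

\begin{proof}
Starting from $q_0=0$, let $q_1,\dots,q_D$ be the ranks given by Lemma~\ref{lem:line}. Choose $r,c$ large enough for these $D$ steps and for the final step below. Take $G$ from Lemma~\ref{lem:rich} with $l=D+1$, and put $N=n+p$. Applying Lemma~\ref{lem:line} $D$ times to $\{p+1,\dots,N-1\}$ gives a $1$-rich set $X$ that is $(D,q_D)$-tame.

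On $X$-inputs, acceptance is a function of $R_{q_D}(w,0)$. This record is determined by its shape and the set $Y$ of values of its sketch. Colour $Y$ by the list of the answers for all shapes, and take a homogeneous $X'\subseteq X$ with at least $k$ elements. On $X'$-inputs with nonempty content, acceptance depends only on the shape and on the least element of $w_{>0}$. The shape says which $q_D$-types occur and how their least elements are ordered. So it is determined by the sentences of some rank $q$, which depends only on $q_D$ and $\Sigma$.

Write $u$ on the $|u|$ least distances of $X'$, and $v$ on the $|v|$ least ones. The two inputs have the same shape and the same least element $\min X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
A star-free language is in $\cl{F-MUHAT}$ by \cite{YCA}. If $e$ is neutral, the same program handles pause tokens by treating $\square$ as $e$.

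Conversely, let $\LL\in\cl{MGUHAT}[f]$ have the neutral letter $e$, and take $q$ from Theorem~\ref{thm:fool}. Let $u,v\in\Gamma^+$ be $q$-equivalent, and take $G$ for $k=\max(|u|,|v|)$. Since $f$ is not sufficient, there is an $n$ with $n>G(f(n))$. With $p=f(n)$, the theorem gives $\tilde u\in\LL\iff\tilde v\in\LL$. By neutrality, $u\in\LL\iff v\in\LL$.

Hence $\LL\cap\Gamma^+$ is a union of $q$-equivalence classes, so $\LL\cap\Gamma^*$ is first-order definable. Relativizing the quantifiers to letters other than $e$ gives a definition of $\LL$. By Theorem~\ref{thm:fo}, $\LL$ is star-free.
\end{proof}

\subsection{Softmax attention in fixed precision}

A \emph{product line} over a finite monoid $M$ has the form
\[
L_{l+1}(i)=v(i,0)\,v(i,1)\cdots v(i,i-1),
\]
where $v$ is an arbitrary $M$-valued function of two columns.

\begin{thm}\label{thm:soft}
Part 1 of Theorem~\ref{thm:main} remains true for programs that also contain product lines over fixed finite aperiodic monoids.
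\end{thm}

\begin{proof}
It suffices to prove Lemma~\ref{lem:line} for a product line, with constants that may depend on $M$. By Step 1, the factor contributed by the cell $C_i$ is a function $B(R_0,R_i)\in M$. Colour as in Step 2, with pairs in place of triples.

On a homogeneous set, fix $t$, $w(t)$ and $a_1$. As in Step 3, for each $g\in M$ the statement ``the cell of $x$ contributes $g$'' is a formula of bounded rank. By Theorem~\ref{thm:fo}, the set of words over $M$ with a given product is first-order definable. So the product over $C_h,\dots,C_1$ is determined by sentences of bounded rank about $w_{>t}$, and hence by a record of bounded rank. The factor of $C_0$ is determined by $R_0$.
\end{proof}

\begin{remark}
Suppose that the sums in a softmax head are accumulated from left to right in a fixed finite set of numbers, with monotone, saturating rounding. Each summand then acts on the accumulator as a monotone map of a finite chain, and these maps form an aperiodic monoid (cf.\ \cite{NCB}). The summands may depend arbitrarily on both positions. So for fixed depth and width, Theorem~\ref{thm:soft} covers absolute, relative and rotary encodings alike.
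\end{remark}

\section{Escaping the collapse with few pause tokens}\label{sec:construct}

We now construct the programs for part 2 of Theorem~\ref{thm:main}. Their task is to read short binary words whose digits are scattered among blanks. We do this first within a single scale of distances, and then across scales. All procedures in this section use a number of lines that is independent of the input.

\subsection{Lookups and segments}

Exponential scores are used in \cite[Theorem 4.9]{Ryv} to simulate a mask for binary scores. Used as an additive penalty, they work for all separable scores.

\begin{lem}\label{lem:constraint}
Let $s$ be separable, and let $x_1,y_1,\dots,x_r,y_r$ be integer-valued functions of a column. There is a separable score that selects the rightmost maximizer of $s(i,j)$ among the visible $j$ with $x_\nu(i)\le y_\nu(j)$ for all $\nu$, whenever such a $j$ exists.
\end{lem}

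\begin{proof}
For each length $N$ only finitely many columns occur. So for small $\epsilon=\epsilon_N>0$, the score $s(i,j)+\epsilon j$ has no ties and induces the same preferences as $s$. Consider the separable score
\[
s(i,j)+\epsilon j-\sum_{\nu=1}^r \Lambda^{x_\nu(i)-1/2}\,\Lambda^{-y_\nu(j)} .
\]
As $\Lambda\to\infty$, the sum tends to $0$ if all constraints hold, and to infinity otherwise. A large enough $\Lambda=\Lambda_N$ works.
\end{proof}

A \emph{lookup} specifies boundedly many conditions $x(i)\le y(j)$ or $x(i)=y(j)$. It returns the column of the visible position of least (or greatest) distance that satisfies them, or reports that there is none. Equality conditions may compare arbitrary data, since for each $N$ the data can be numbered. By Lemma~\ref{lem:constraint}, a lookup is a line with a separable score. Its value function tests whether the position found satisfies the conditions.

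\begin{definition}
\emph{Segment $m$} is the set of distances $[2^m,2^{m+1})$. A \emph{segment program} first extends the input on the left by letters $e$, up to the least power of two that is at least $N$. It then performs lookups and pointwise operations, with the following visibility: a position in segment $m$ sees all of the segments $m,m+1,\dots$, and distance $0$ sees everything. All positions know the original length $N$.
\end{definition}

So there is no mask inside a segment. The next lemma shows that this costs only a constant number of lines.

\begin{lem}\label{lem:segment}
Every segment program can be simulated by a masked program with separable scores.
\end{lem}

\begin{proof}
After $l$ lines, we store the simulated column of distance $t$ at the real distance $\lfloor t/2^{l+1}\rfloor$. For $l=0$ this position exists, and it can fetch the letter at distance $t$.

The next line for $t$ is computed at $h=\lfloor t/2^{l+2}\rfloor$. Every $t'$ visible from $t$ satisfies $t'\ge t/2$. So its column is stored at $h$ or at a larger distance. The position $h$ first fetches the column of $t$. For each residue of $t'$ modulo $2^{l+1}$, it then finds by one lookup the best admissible $t'$ stored at a larger distance. Finally it chooses among these candidates and the ones that it stores itself. It does this for at most $2^{l+2}$ values of $t$. The column of distance $0$ stays at distance $0$.
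\end{proof}

From now on we write segment programs.

\subsection{Reading inside a segment}

A \emph{pool} is a set of positions in one segment, each of which knows a name for the pool and its own index in it. Disjoint pools work in parallel. A \emph{table} for a pool is a partial map $T:U\to V$ between finite sets known to the pool, such that every member can evaluate $T$ at an argument of its choice with boundedly many lookups.

\begin{lem}[Gathering]\label{lem:gather}
Suppose that a pool knows $J$ and has at least $(|U||V|+1)^{J+1}$ members. Then all members can learn the whole table if it has at most $J$ entries, and otherwise they learn that it has more.
\end{lem}

\begin{proof}
There are at most $(|U||V|+1)^J$ partial maps $T'$ with at most $J$ entries. Assign a member to each pair $(T',u)$ with $u\in U$. It tests whether $T$ and $T'$ agree at $u$. It then looks for a member of the same pool, with the same $T'$, whose test failed. Finally, everybody looks for an assigned member that found none. The map $T'$ of such a member is $T$.
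\end{proof}

Consider inputs over $\{0,1,\#,e\}$, with $\square$ treated as $e$. We call $0$ and $1$ \emph{digits}. The letters $\#$ cut the input into \emph{blocks}. Every block except the last is \emph{closed} by the $\#$ that follows it.

A \emph{piece} is a nonempty intersection of a block with a segment. Its \emph{class} is the number $\sigma$ for which its length lies in $[2^\sigma,2^{\sigma+1})$. Every position of a piece can find the endpoints of the piece by lookups. A piece has been \emph{read} when all its positions know its content.

\begin{lem}[Reading]\label{lem:read}
Suppose that a piece of class $\sigma$ is served by one pool of $W$ positions in its segment, which knows the piece and a number $J$ with
\begin{equation}\label{eq:budget}
\log W\ \ge\ (J+1)\bigl(J+2+\log(\sigma+2)\bigr).
\end{equation}
Then the piece can be read if it has at most $J$ digits, and otherwise it is reported as unread.
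\end{lem}

\begin{proof}
We name the digits by their branching bits, as in fusion trees \cite{FW}. Number the positions of the piece from the left, using $\sigma+1$ bits. Each digit looks up the next digit of the piece, if any, and records the highest bit in which their numbers differ. Let $\Delta\subseteq\{0,\dots,\sigma\}$ be the set of recorded bits. Membership in $\Delta$ is a lookup, so the pool can gather $\Delta$ with $(\sigma+2)^{J+1}$ members. If $|\Delta|>J$, there are more than $J$ digits and we stop.

Otherwise each digit fetches $\Delta$ from the pool. Its name is the restriction of its number to the bits in $\Delta$. The names of consecutive digits increase strictly, since the highest bit in which their numbers differ is kept. The pool now gathers the table from names to digits, which needs at most $(2^{J+1}+1)^{J+1}$ members. This table gives the content, which the positions of the piece then fetch. Both requirements on $W$ follow from \eqref{eq:budget}.
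\end{proof}

\subsection{Counting across segments}

The digits of a block may lie in several segments, and we have to put these in order. The method above no longer applies. A segment cannot send information to higher segments, and it may have far fewer positions than their numbers have bits. We use ordinals instead.

As in Appendix~\ref{app:ord}, an ordinal below $\omega_{d+1}$ is a finite non-increasing sequence of ordinals below $\omega_d$, and the order is lexicographic. Its \emph{width} is the maximum of the length of this sequence and the widths of its entries. Below, $m_0$ is a sufficiently large constant.

\begin{lem}[Ranking]\label{lem:rank}
Fix $d$. Suppose that some segments $m\ge m_0$ are divided into disjoint \emph{chains}, such that:
\begin{itemize}
\item each member $m$ knows a name of its chain and an ordinal label below $\omega_d$ of width at most $m^2$;
\item within a chain, the labels decrease strictly as $m$ increases;
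\item a chain containing $m$ has at most $m^{1/3}$ members.
\end{itemize}
Then each member $m$ can learn its \emph{rank}, the number of members $\ge m$ of its chain.
\end{lem}

\begin{proof}
We use induction on $d$. For $d=0$ the only label is $0$, so all ranks are $1$.

For the step from $d$ to $d+1$, consider a chain $m_1<\dots<m_k$ with labels $\beta_1>\dots>\beta_k$. The indices only serve our description and are not known to the segments. Each member looks up the next one. For $i<k$, let $u_i\ge1$ be the first index at which the sequences $\beta_i$ and $\beta_{i+1}$ differ. Since $\beta_i$ is the larger one, it has an entry $\gamma_i=\beta_i(u_i)<\omega_d$ there. Put $u_k=0$.

For $i<k$, define the \emph{parent} of $i$ as the least $j>i$ with $u_j<u_i$. It is found by one lookup. This turns the chain into a tree with root $k$.

\emph{The ordinals $\gamma_i$ decrease among siblings.} Let $i<j$ have the same parent. Then $u_h\ge u_i$ for $i\le h\le j$. So $\beta_i$, $\beta_{i+1}$ and $\beta_j$ share their first $u_i-1$ entries. The sequence $\beta_j$ has an entry at $u_j\ge u_i$, and hence one at $u_i$. So does $\beta_{i+1}$, because $\beta_{i+1}\ge\beta_j$. Since the sequences are non-increasing,
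\[
\gamma_j=\beta_j(u_j)\le\beta_j(u_i)\le\beta_{i+1}(u_i)<\beta_i(u_i)=\gamma_i .
\]
The sets of siblings, named by the segment of their parent and labelled by the $\gamma_i$, therefore satisfy the hypotheses for $d$. By induction, each $i<k$ learns its rank $\rho_i$ among its siblings.

\emph{Addresses.} The \emph{address} of $i$ is the list of the numbers $\rho$ on the path from $i$ to the root. The root has the empty address. Different members have different addresses. Put $K=\lfloor m_i^{1/3}\rfloor$, so that $K\ge k$.

Segment $m_i$ considers the following table on $\{1,\dots,m_i^2\}$. Given $u$, look up the least $j\ge i$ with $u_j\le u$. The value is $\rho_j$ if $u_j=u$, and is undefined otherwise. The entries of this table come exactly from the non-root members on the path from $i$ to the root. Read in decreasing order of $u$, they form the address of $i$. The segment, used as one pool, gathers the table. This is possible because $(m_i^2K+1)^{K+1}\le2^{m_i}$ for $m_i\ge m_0$.

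\emph{Ranks.} Every address in the chain is a list of at most $K$ numbers from $\{1,\dots,K\}$. There are at most $(K+1)^K$ such lists. Whether a given list is the address of some $j\ge i$ is a lookup. Segment $m_i$ gathers the set of lists for which this holds, which is possible because $((K+1)^K+1)^{K+1}\le 2^{m_i}$ for $m_i\ge m_0$. The size of this set is the rank of $m_i$.
\end{proof}

We now provide the labels. Fix a nondecreasing provably total function $G$. By Theorem~\ref{thm:hardy} there is an $\alpha<\varepsilon_0$ with
\[
H_\alpha(m)\ge G(2^{m+1})+2^{m+1}\qquad\text{for all }m\ge m_0,
\]
after increasing $m_0$. We also take $m_0$ to be at least the width of $\alpha$.

For an input of length $N$, let $\mu$ be the least $m\ge m_0$ with $H_\alpha(m)\ge N$. Put
\[
\alpha_\mu=\alpha,\qquad \alpha_{m+1}=\alpha_m[m].
\]
These ordinals depend only on $m$ and $N$, so they can be part of the positional encoding. They decrease strictly until $m=H_\alpha(\mu)\ge N$, which is beyond the highest segment. Passing from $\alpha_m$ to $\alpha_{m+1}$ increases the width by at most $m$. Hence $\alpha_m$ has width at most $m^2$.

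Call an input $w\square^p$ \emph{admissible} if $p>2^{m_0}$ and $|w|\le G(p)$. For such an input, $m=\lfloor\log(p-1)\rfloor$ satisfies $m\ge m_0$ and $N\le G(p)+p\le H_\alpha(m)$. So $\mu\le m$. Thus all of $w$, and also the first pause token, lie in labelled segments.

\begin{lem}[Joining]\label{lem:join}
Suppose that all digits and all letters $\#$ lie in labelled segments, and that all pieces have been read. There is a procedure after which either some position reports failure, or every $\#$ knows the content of the block it closes. No failure occurs if the last block has no digits and, for all $m$, every block closed in segment $m$ has at most $m^{1/3}$ digits.
\end{lem}

\begin{proof}
The \emph{tail} of a segment consists of its digits after its last $\#$, or of all its digits if it contains no $\#$. Each segment knows its tail. Group the segments with nonempty tail into chains, according to the block containing the tail. As the name of a chain, use the position of the $\#$ preceding that block, or a default name if there is none.

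Run Lemma~\ref{lem:rank} with the labels $\alpha_m$. Each member then checks that its rank exceeds that of the next member by one, or equals $1$ if there is no next member. If all checks succeed, all ranks are correct. Under the conditions in the last sentence of the statement, the hypotheses of Lemma~\ref{lem:rank} hold, so the checks do succeed.

The content of a block closed in segment $m$ consists of the tails of its chain in order of increasing rank, followed by the content of its piece in segment $m$, if any. Only the block closed by the first $\#$ of the segment can have a nonempty chain. Put $K=\lfloor m^{1/3}\rfloor$. The segment checks by lookups that all ranks and tail lengths in this chain are at most $K$. It then gathers, with $J=K$, the table
\[
(\rho,i)\mapsto\text{the $i$-th digit of the tail of rank $\rho$}\qquad(1\le\rho,i\le K).
\]
This needs $(2K^2+1)^{K+1}\le2^m$ positions. It fails only if the block has more than $K$ digits.
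\end{proof}

\subsection{The recognizers}

We first treat words with few non-neutral letters. The following result is the counterpart of Theorem~\ref{thm:fool}.

\begin{thm}\label{thm:sparse}
Let $G$ be provably total and $\LL\subseteq\{0,1\}^*$ arbitrary. There is a masked program with separable scores that has the following property for all sufficiently large $p$. If $w\in\{0,1,e\}^*$ has length at most $G(p)$ and contains at most $(\log p)^{1/4}$ digits, then the program accepts $w\square^p$ exactly when the content of $w$ is in $\LL$.
\end{thm}

\begin{proof}
We may assume that $G$ is nondecreasing and that the input is admissible. The first pause token identifies itself by a lookup and acts as $\#$. If it lies in segment $m$, there are at most $(m+1)^{1/4}\le m^{1/3}$ digits.

Each segment $m'\ge m$ contains at most one piece of the first block. It reads this piece with itself as the pool and $J=\lfloor m'^{1/3}\rfloor$, which satisfies \eqref{eq:budget} for $m'\ge m_0$. All other pieces have empty content. By Lemma~\ref{lem:join}, the first pause token learns the content of $w$. The last position fetches it and decides membership. Lemma~\ref{lem:segment} turns this into a masked program.
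\end{proof}

In $\RULER_A$ there is no such promise, and almost all positions may carry digits. What helps instead is that long numerals are rare.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $n\le G(f(n))$ for all $n$, with $G$ nondecreasing and provably total. Then $f(n)\to\infty$, so all but finitely many inputs are admissible. Inputs of bounded total length can be read completely by the last position. We may therefore assume that the input is admissible.

Call the input \emph{valid} if its content is some $Z_h$. In a valid input, the numeral of any $z\ge\ell\ge2$ is followed by $\#Z_{\ell-1}$. The word $Z_{\ell-1}$ has at least $2^\ell-2$ letters, and all its numerals are smaller than $\ell$.

\emph{Step 1: reading the pieces.} Pieces of class below a large constant $\sigma_0$ have bounded length and are read directly. For the classes $\sigma\ge\sigma_0$ we apply Lemma~\ref{lem:read} in three rounds, with
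\[
J_1=\lfloor\sigma^{1/3}\rfloor,\qquad J_2=\sigma^2,\qquad J_3=2^{\sigma+1}.
\]
In round $1$, each piece is its own pool. Then $\log W\ge\sigma$, so \eqref{eq:budget} holds.

In round $\nu\in\{2,3\}$, put $\ell=2^{J_{\nu-1}}$. Consider the \emph{windows} of distances $[i2^\ell,(i+1)2^\ell)$ for $i\ge1$. Each of them lies in one segment. The distances in a window that are divisible by $2^\sigma$ but not by $2^{\sigma+1}$ form a pool. These pools are disjoint, over all $\sigma$ and all windows. They satisfy $\log W=2^{J_{\nu-1}}-\sigma-1$, so \eqref{eq:budget} holds for $J_\nu$ when $\sigma_0$ is large. Each pool looks up one unread piece of class $\sigma$ whose last position is in its window, and serves it. If a piece is still unread after round $3$, we reject.

We claim that on a valid input, in every round, every unread piece is served. This is clear in round $1$. By induction, a piece of class $\sigma$ that is unread before round $\nu$ has more than $J_{\nu-1}$ digits. So its block is the numeral of some $z\ge\ell$, and is followed by $\#Z_{\ell-1}$. Counting also the pause tokens, the last position of the piece has distance at least $2^\ell$, and thus lies in a window.

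Suppose that two such pieces end in the same window. They lie in the same segment, so they belong to different blocks. Then at least $2^\ell-1$ letters lie strictly between them, which is impossible. This proves the claim. Since a piece of class $\sigma$ has fewer than $J_3$ digits, all pieces of a valid input are read.

\emph{Step 2: joining them.} We apply Lemma~\ref{lem:join} and reject on failure. In a valid input, the $\#$ closing the numeral of $z$ has distance at least $2^z$. So its segment $m$ satisfies $m\ge z$, and the numeral has at most $\log m+1\le m^{1/3}$ digits. Hence no failure occurs.

\emph{Step 3: checking the sequence.} On every input that has not been rejected, each $\#$ now knows the correct content of its block. We check three conditions.
\begin{enumerate}
\item[(a)] The content of the input ends with $\#$. The content of every closed block is the numeral of a positive integer $z$, and the closing $\#$ has distance greater than $z$.
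\item[(b)] Every entry $z$ of the resulting sequence of integers is, within the subsequence of entries $\ge z$, either the first one, or directly preceded by two entries $z,z'$ with $z'>z$.
\item[(c)] For every $z\ge1$, if there is an entry $\ge z$, then the last such entry equals $z$.
\end{enumerate}
Conditions (a) and (b) need boundedly many lookups per position. Condition (c) for $z$ is checked by the position at distance $z$, which by (a) sees all entries $\ge z$.

Valid inputs satisfy all three conditions. Conversely, suppose that they hold, and let $h$ be the largest entry. For $z\le h$, the subsequence of entries $\ge z$ ends with $z$, by (c). By (b), it begins with $z$ and alternates between $z$ and larger entries. So for $z=h$ it is a single entry. For $z<h$ it arises from the subsequence of entries $\ge z+1$ by inserting $z$ in every gap and at both ends. Hence the content is $Z_h$.

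The number $h$ is the last entry that exceeds all earlier ones, so it can be found by lookups. The last position accepts if $h\in A$ and no position has rejected. Lemma~\ref{lem:segment} completes the proof.
\end{proof}

\section{Consequences}

\subsection{Masked and unmasked transformers}

\begin{cor}\label{cor:mask}
If $f(n)\le n$ for all $n$, then $\cl{MUHAT}[f]\subseteq\cl{UHAT}$. For every infinite $A$, the language $\RULER_A$ lies in $\cl{UHAT}\setminus\cl{MGUHAT}$. In particular,
\[
\cl{MUHAT}\subsetneq\cl{UHAT}\qquad\text{and}\qquad\cl{MGUHAT}\subsetneq\cl{GUHAT}.
\]
\end{cor}

\begin{proof}
Let position $i$ of an unmasked program store the simulated columns $i$ and, if it exists, $n+i$. For each of the two, it finds the best visible column among the simulated positions below $n$, and the best one among the others. Lemma~\ref{lem:constraint} enforces the mask. It then compares the two candidates. This proves the inclusion. The other statements follow from Theorem~\ref{thm:main}, applied with $f(n)=n$ and with $f=0$.
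\end{proof}

\subsection{A statement that Peano arithmetic cannot prove}

For $p\ge2$, call a triple $(D,p,n)$ \emph{solvable} if some masked program with $D$ lines does the following: for every $w\in\{1,e\}^n$ with at most $\log\log p$ ones, it decides from $w\square^p$ whether the number of ones is even.

This is a finite condition. At most $2^n(n+p)$ columns occur in each line. So values can be replaced by numbers below this bound, and scores by numbers below its square. Solvability is therefore decidable by exhaustive search.

\begin{cor}\label{cor:PA}
The following statement is true, but not provable in $\cl{PA}$: for every $D$ there are $p\ge\max(D,2)$ and $n$ such that $(D,p,n)$ is not solvable.
\end{cor}

\begin{proof}
Given $D$, take $q$ from Theorem~\ref{thm:fool} and put $k=2^q+1$. The words $1^{k-1}$ and $1^k$ are $q$-equivalent. Choose $p\ge\max(D,2^{2^k})$. By Theorem~\ref{thm:fool}, $(D,p,n)$ is not solvable for large $n$.

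Suppose that $\cl{PA}$ proves the statement. Then the search for a witness $(p,n)$ is provably total. So there is a nondecreasing provably total $G$ such that every $D$ has a witness with $n\le G(D)\le G(p)$. Apply Theorem~\ref{thm:sparse} to this $G$ and to the words of even length. It gives one program that solves the problem whenever $p$ is large and $n\le G(p)$. For large $D$ this contradicts the choice of the witness.
\end{proof}

So the enormous inputs used in Section~\ref{sec:collapse} are unavoidable: no provably total bound on their length works for all depths.

\subsection{Summary}

Let $f$ be any function that is not sufficient, and let $g$ be sufficient with $g(n)\le n$. On languages with a neutral letter, the classes are related as follows:
\[
\text{star-free}=\cl{F-MUHAT}=\cl{MUHAT}=\cl{MGUHAT}=\cl{MGUHAT}[f]\ \subsetneq\ \cl{MUHAT}[g]\ \subseteq\ \cl{UHAT}\ \subseteq\ \cl{GUHAT}.
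\]
\begin{itemize}
\item The equalities follow from \cite{YCA} and part 1 of Theorem~\ref{thm:main}.
\item The strict inclusion is part 2 of Theorem~\ref{thm:main}.
\item The inclusion in $\cl{UHAT}$ is Corollary~\ref{cor:mask}.
\end{itemize}

We leave the following questions open.

\begin{open}~
\begin{itemize}
\item Which languages with a neutral letter lie in $\cl{MUHAT}[g]$ for a sufficient $g\le n$, and how does the answer depend on $g$?
\item For a given number $D$ of lines, what is the least ordinal that bounds the growth of the functions $G$ in Theorem~\ref{thm:fool}?
\item Does the threshold stay the same if the activations must be ReLU networks of fixed size?
\end{itemize}
\end{open}

\appendix

\section{Background from logic}\label{app}

\subsection{First-order logic on words}

Formulas use the order and the letter predicates. Two words are \emph{$q$-equivalent} if they satisfy the same sentences of quantifier rank at most $q$. The \emph{$q$-type} of an element is the set of formulas $\varphi(x)$ of rank at most $q$ that it satisfies. Over a finite alphabet there are finitely many $q$-equivalence classes and $q$-types, and each is defined by a formula of rank at most $q$. The words $1^k$ and $1^{k+1}$ are $q$-equivalent for $k\ge2^q$.

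A finite monoid is \emph{aperiodic} if for every element $g$ there is a $k$ with $g^k=g^{k+1}$.

\begin{thm}[Sch\"utzenberger, McNaughton and Papert; see \cite{DG}]\label{thm:fo}
A language is star-free if and only if it is first-order definable, if and only if it is recognized by a finite aperiodic monoid.
\end{thm}

\subsection{Provably total functions and ordinals}\label{app:ord}

A function $G:\N\to\N$ is \emph{provably total} if it is computed by an algorithm for which $\cl{PA}$ proves termination on all inputs. These functions include the primitive recursive functions and the Ackermann function. They are closed under composition and under $G\mapsto(p\mapsto\max_{x\le p}G(x))$.

\begin{thm}[{see \cite[Sections III.7 and IX.1]{Sim}}]\label{thm:aca}
The theory $\cl{ACA}_0$ proves K\H{o}nig's lemma and, for each fixed exponent, the infinite Ramsey theorem. Every sentence of first-order arithmetic that it proves is provable in $\cl{PA}$.
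\end{thm}

Put $\omega_0=1$, $\omega_{d+1}=\omega^{\omega_d}$ and $\varepsilon_0=\sup_d\omega_d$. Every $\alpha<\omega_{d+1}$ has a unique normal form
\[
\alpha=\omega^{\alpha(1)}+\dots+\omega^{\alpha(r)},\qquad \omega_d>\alpha(1)\ge\dots\ge\alpha(r),\quad r\ge0 .
\]
Ordinals are compared lexicographically by their sequences of exponents, a proper prefix being smaller. For $\alpha>0$ in normal form, define $\alpha[m]<\alpha$ by
\[
(\beta+1)[m]=\beta,\qquad(\beta+\omega^{\gamma+1})[m]=\beta+\omega^\gamma\cdot(m+1),\qquad(\beta+\omega^\lambda)[m]=\beta+\omega^{\lambda[m]}\quad(\lambda\text{ a limit}).
\]
The \emph{Hardy functions} are given by $H_0(m)=m$ and $H_\alpha(m)=H_{\alpha[m]}(m+1)$ for $\alpha>0$.

\begin{thm}[Kreisel, Schwichtenberg, Wainer; see \cite{BW}]\label{thm:hardy}
For every provably total $G$ there is an $\alpha<\varepsilon_0$ with $G(m)\le H_\alpha(m)$ for all large $m$.
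\end{thm}

The theorem is often stated for the variant that does not increase the argument at limit ordinals. That variant is pointwise no larger than ours.

\end{document}
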